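\documentclass[a4paper,11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{{\rm HS}}

\begin{document}
\small

\title{\bf Doubly exponential lower tails and Gaussian enlargements for isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
We ask how small the Klartag--Vershynin parameter $d_\ast(K,\vartheta)$, $0<\vartheta\ls1/2$, of an isotropic convex body in $\R^n$ can be.
Over symmetric bodies its infimum lies between $c\min\{n,e^{c/\vartheta^2}\}$ and $\min\{n,e^{C/\vartheta^2}\}$.
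Without symmetry it is of order $\vartheta^{-2}$ when $\vartheta\gr C/\sqrt{\ln(en)}$.
For symmetric isotropic bodies we show that the support function and the gauge have doubly exponential lower tails about their means, and that $w(K)\ls w_{-p}(K)+C\sqrt{n\ln(e+p)}$ for $0<p\ls n$.
Thus the logarithm in the optimal mean width estimate can be made independent of the dimension.
The main tool is an isoperimetric inequality: if $K$ is isotropic, $T$ is a symmetric closed convex set and $u\gr C$, then enlarging $T$ by $uK$, or by $unK^\circ$, divides $\ln(1/\gamma_n(T))$ by at least $e^{cu^2}$.
We give applications to the volume of intersections of rotations of symmetric isotropic bodies.
\end{abstract}

\section{Introduction}\label{section:1}

The support function of an isotropic convex body in $\R^n$ has mean at most $C\sqrt{n\ln(en)}$, and it falls below $c\sqrt n$ only on a set of exponentially small measure.
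This paper is about its distribution between these two levels.
For symmetric bodies the lower tail turns out to be doubly exponential, with constants free of the dimension.
The reason is an isoperimetric property of isotropic bodies in Gauss space.

Write $h_K$ for the support function and $p_K$ for the gauge of a convex body $K$ with $0\in\operatorname{int}K$.
Their $L_q$-means on the sphere are $w_q(K)$ and $M_q(K)$, and $w=w_1$, $M=M_1$.
Following Klartag and Vershynin~\cite{KV}, put
$$ d_\ast(K,\vartheta)=\min\left\{-\ln\sigma\{h_K\ls\vartheta w(K)\},n\right\},\qquad0<\vartheta<1. $$
This parameter controls the dimension up to which random projections of $K$ contain a ball of radius proportional to $w(K)$.

Hmadi and Liakopoulos~\cite[Theorem~1.1]{HL} deduced from the Blaschke--Santal\'o inequality that a centered body of volume one has $d_\ast(K,\vartheta)=n$ if $\vartheta w(K)\ls c\sqrt n$.
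By Bizeul's mean width estimate~\cite{Bizeul}, this covers all isotropic bodies when $\vartheta\ls c/\sqrt{\ln(en)}$.
Their bound is void once $\vartheta w(K)\gr C\sqrt n$.
They also observe that the negative moments of the cross-polytope fall far below its mean width.
This leads to our question: \emph{how small can $d_\ast(K,\vartheta)$ be for an isotropic body above this threshold, and how fast can $w_{-p}(K)$ decrease with $p$?}

Let $\mathfrak d_n(\vartheta)$ be the infimum of $d_\ast(K,\vartheta)$ over isotropic convex bodies in $\R^n$, and let $\mathfrak d_n^{\rm sym}(\vartheta)$ be the infimum over the symmetric ones.
The two quantities behave very differently.

\begin{theorem}\label{th:dstar}
There exist absolute constants $c,C>0$ such that, for $n\gr2$ and $0<\vartheta\ls1/2$,
\begin{equation}\label{eq:dstar-sym}
 c\min\{n,e^{c/\vartheta^2}\}\ls\mathfrak d_n^{\rm sym}(\vartheta)\ls\min\{n,e^{C/\vartheta^2}\}.
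\end{equation}
The same bounds hold for the infimum of $d_\ast(K^\circ,\vartheta)$ over symmetric isotropic $K$.
On the other hand,
\begin{equation}\label{eq:dstar-all}
 \mathfrak d_n(\vartheta)\simeq\vartheta^{-2}\qquad\text{for}\qquad\frac C{\sqrt{\ln(en)}}\ls\vartheta\ls\frac12.
\end{equation}
\end{theorem}

So the threshold found in~\cite{HL} has the right order.
Across it, $\mathfrak d_n$ drops from $n$ to about $\ln n$, while $\mathfrak d_n^{\rm sym}$ decreases gradually.
The lower bound in \eqref{eq:dstar-sym} comes from the following estimates, which hold for each body separately.

\begin{theorem}\label{th:tails}
There exist absolute constants $c,C>0$ such that every symmetric isotropic convex body $K\subseteq\R^n$, $n\gr2$, has the following properties.
For $u\gr C$,
\begin{equation}\label{eq:tails}
 \sigma\{h_K\ls w(K)-u\sqrt n\}\ls\exp(-e^{cu^2}),\qquad
 \sigma\left\{p_K\ls M(K)-\frac u{\sqrt n}\right\}\ls\exp(-e^{cu^2}).
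\end{equation}
For $0<q\ls p\ls n$,
\begin{align}
 w(K)&\ls w_{-p}(K)+C\sqrt{n\ln(e+p)},& M(K)&\ls M_{-p}(K)+C\sqrt{\frac{\ln(e+p)}n},\label{eq:mean-negative}\\
 w_{-q}(K)&\ls w_{-p}(K)+C\sqrt{n\ln(ep/q)},& M_{-q}(K)&\ls M_{-p}(K)+C\sqrt{\frac{\ln(ep/q)}n}.\label{eq:negative-negative}
\end{align}
\end{theorem}

At $p=n$, \eqref{eq:mean-negative} is the symmetric case of the optimal estimates $w(K)\ls C\sqrt{n\ln(en)}$ of Bizeul~\cite{Bizeul} and $M(K)\ls C\sqrt{\ln(en)/n}$ of Bizeul and Klartag~\cite{BK}.
For smaller $p$ it says that the logarithm in these results is governed by the order of the negative moment, and not by the dimension.
Apart from the constants, \eqref{eq:tails} is optimal for $C\ls u\ls c\sqrt{\ln n}$, \eqref{eq:mean-negative} for $p\gr C$, and \eqref{eq:negative-negative} for $q\gr1$ and $p\gr Cq$.

Concentration on the sphere gives only $\exp(-cu^2)$ in \eqref{eq:tails}.
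Small ball estimates for general norms were obtained in~\cite{LO,KV,PV}, and Mourtada~\cite{Mourtada} has characterized small ball probabilities through covering numbers and local widths.
These results do not involve the position of the body.
Paouris, Tikhomirov and Valettas~\cite{PTV} proved bounds of the form $\exp(-n^\alpha)$ for unconditional norms in the $\ell$-position, and for arbitrary norms after a specially chosen linear map.
By Theorem~\ref{th:dstar}, no such bound holds in the isotropic position for a fixed $\vartheta$.

Both theorems rest on the next inequality, where $\gamma_n$ is the standard Gaussian measure.
The body $K$ need not be symmetric here.

\begin{theorem}\label{th:enlargement}
There exist absolute constants $c,C_0>0$ with the following property.
Let $K\subseteq\R^n$ be an isotropic convex body, let $D=K$ or $D=nK^\circ$, and let $T\subseteq\R^n$ be a nonempty symmetric closed convex set.
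Then, for every $u\gr C_0$,
\begin{equation}\label{eq:enlargement}
 \ln\frac1{\gamma_n(T+uD)}\ls e^{-cu^2}\min\left\{n,\ln\frac1{\gamma_n(T)}\right\}.
\end{equation}
\end{theorem}

Since $D\supseteq cB_2^n$, Gaussian isoperimetry takes a set of measure $e^{-q}$, $q\gr2$, to measure $1/2$ with $u\simeq\sqrt q$.
For a symmetric convex set, \eqref{eq:enlargement} does so with $u\simeq\sqrt{\ln q}$.
The rate is attained when $D$ is a cube and $T=[-1,1]^s\times\R^{n-s}$.
The sets $\{x_1\ls-R\}$ and $\{|x_1|\gr R\}$ show that neither symmetry nor convexity of $T$ can be dropped.

For $T=\{0\}$ we obtain $\gamma_n(uD)\gr\exp(-ne^{-cu^2})$.
This special case is close to the optimal covering estimates of Paouris and Pathak~\cite{PP}; see also~\cite{RH} for the isotropic position.
What is new in \eqref{eq:enlargement} is that $T$ is arbitrary and that $\ln(1/\gamma_n(T))$ takes the place of $n$.

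Our last theorem concerns intersections of rotations.
Its first part follows from the case $T=\{0\}$ and extends the lower bound of~\cite[Theorem~1.8]{HL} from unconditional to symmetric bodies.
Its second part needs \eqref{eq:tails}.

\begin{theorem}\label{th:volume}
There exist absolute constants $c,C>0$ such that the following holds for $n,m\gr2$.
If $K_1,\ldots,K_m\subseteq\R^n$ are symmetric isotropic convex bodies and $U_1,\ldots,U_m\in O(n)$, then
\begin{equation}\label{eq:volume-lower}
 \left|\bigcap_{i=1}^mU_iK_i\right|^{1/n}\gr\frac c{\sqrt{\min\{n,\ln(e+m)\}}}.
\end{equation}
If $K$ is symmetric and isotropic, $b=\sqrt n\,M(K)\gr C$, and the $U_i$ are independent and Haar-distributed, then
\begin{equation}\label{eq:volume-upper}
 \E\left|\bigcap_{i=1}^mU_iK\right|\ls\left(\frac Cb\right)^n+\exp\left(-(m-1)e^{cb^2}\right).
\end{equation}
For every integer $1\ls s\ls n/2$ there is a symmetric isotropic body with $b^2\simeq\ln(es)$ for which this expectation is at least $e^{-C(m-1)s}$.
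\end{theorem}

The closing remarks of~\cite[Section~7]{HL} quote the bound $d_\ast(K^\circ,1/2)\gr c\sqrt n$ for all symmetric isotropic bodies, and derive from it an estimate $Ce^{-c\sqrt n}$ for the expectation in \eqref{eq:volume-upper}.
Theorems~\ref{th:dstar} and~\ref{th:volume} show that neither statement holds in that generality.
The numbered theorems of~\cite{HL} do not use them.

The proof of Theorem~\ref{th:enlargement} writes the displacement from a Gaussian vector to its nearest point in $T$ as a stochastic integral, and steers Eldan's stochastic localization~\cite{Eldan} of $K$ along this integral.
Localization was used to compare Gaussian and log-concave vectors in~\cite{EL,BK}, and controls which prescribe the motion of the barycenter appear in~\cite{EMZ}.
Counting atypical eigenvalues of the covariance with a trace potential follows~\cite{Guan,KL}.
Making the potential vanish at the starting point, so as to remove the dimension, is the device behind intrinsic dimension bounds for random matrices~\cite{Minsker}.
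As in~\cite{Bizeul}, the deep input is Letwin's recent bound~\cite{Letwin} for third moments.

Section~\ref{section:2} lists the results that we quote.
Section~\ref{section:3} shows that stochastic integrals stay close to dilates of $K$ and of $nK^\circ$, and Section~\ref{section:4} deduces Theorem~\ref{th:enlargement}.
Lower tails and negative moments are treated in Section~\ref{section:5}, and intersections in Section~\ref{section:6}.
The examples which prove sharpness are in Appendix~\ref{appendix}.

\section{Notation and preliminary facts}\label{section:2}

Throughout, $n\gr2$.
We use $|\cdot|$ for both the Euclidean norm and volume, $\sigma$ for the uniform probability on $S^{n-1}$, and $G$ for a standard Gaussian vector.
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm.
The letters $c,C,c_1,\ldots$ stand for positive absolute constants, and $\simeq$ means equivalence up to such constants.

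A convex body $K$ is isotropic if it has volume one, barycenter $0$ and covariance matrix $L_K^2I$.
Then $cL_KB_2^n\subseteq K\subseteq(n+1)L_KB_2^n$; see~\cite{BGVV}.
By the theorem of Klartag and Lehec~\cite{KL}, $L_K\simeq1$.
Hence $p_K$ and $h_K/n$, which are the gauges of $K$ and $nK^\circ$, are $C$-Lipschitz.

We use the following third moment bound.
It is due to Letwin~\cite{Letwin}, building on Chen and Klartag~\cite{CK}; a proof is also given in~\cite[Corollary~A.4]{Bizeul}.
If $X$ is a centered log-concave random vector with covariance $I$, then
\begin{equation}\label{eq:kappa}
 \|\E\langle X,y\rangle X\otimes X\|_\HS^2\ls8|y|^2\qquad(y\in\R^n).
\end{equation}

We need four facts about Gaussian measure.
Talagrand's transportation inequality~\cite{Talagrand}, applied to $\gamma_n$ conditioned on a closed set $T$, gives
\begin{equation}\label{eq:talagrand}
 \E\operatorname{dist}(G,T)^2\ls2\ln(1/\gamma_n(T)).
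\end{equation}
For symmetric convex sets $T$ and $T'$, the function $\tau\mapsto\ln\gamma_n(e^\tau T)$ is concave~\cite{CFM}, and $\gamma_n(T\cap T')\gr\gamma_n(T)\gamma_n(T')$~\cite{Royen}.
Finally, let $(B_t)$ be a standard Brownian motion in $\R^n$, let $(\eta_t)$ be progressively measurable, and suppose that $B_1+\int_0^1\eta_t\,dt$ belongs to a closed set $E$ almost surely.
Then
\begin{equation}\label{eq:drift}
 \ln\frac1{\gamma_n(E)}\ls\frac12\E\int_0^1|\eta_t|^2\,dt.
\end{equation}
This follows from the Bou\'e--Dupuis inequality $\ln\E e^{g(B_1)}\gr\E[g(B_1+\int\eta)-\frac12\int|\eta|^2]$ on taking $g=-R\,\mathbf 1_{E^c}$ and letting $R\to\infty$; see~\cite{BD,Lehec}.

We also use Gronwall's lemma in the following form.
Let $\Phi_t\gr0$ be an It\^o process with $\Phi_0=0$ whose drift is at most $\beta(\Phi_t+\zeta_t)$, where $\beta>0$ and $\zeta_t\gr0$.
Then
\begin{equation}\label{eq:gronwall}
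 \E\Phi_t\ls\beta e^\beta\,\E\int_0^1\zeta_r\,dr\qquad(0\ls t\ls1).
\end{equation}
To see this, apply It\^o's formula to $e^{-\beta t}\Phi_t$, localize, and use Fatou's lemma.

\section{Stochastic integrals and isotropic convex bodies}\label{section:3}

This section is devoted to the following statement.

\begin{proposition}\label{prop:martingale}
There exist absolute constants $c,C>0$ such that the following holds.
Let $K\subseteq\R^n$ be isotropic and let $D=K$ or $D=nK^\circ$.
Let $(B_t)$ be a standard Brownian motion in $\R^n$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions.
Let $(V_t)$ be a progressively measurable process of $n\times n$ matrices with $\|V_t\|\ls1$, and put $v=\int_0^1V_t\,dB_t$.
Then, for every $u\gr C$, there is an $\mathcal F_1$-measurable random vector $y\in uD$ with
$$ \E|v-y|^2\ls e^{-cu^2}\,\E|v|^2. $$
\end{proposition}

Put $K_0=K/L_K$, so that the uniform measure on $K_0$ is centered and has covariance $I$.
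For $\xi\in\R^n$ and a symmetric matrix $Q$, let $\mu_{\xi,Q}$ be the probability measure on $K_0$ with density proportional to $e^{g(x)}$, where
$$ g(x)=\langle\xi,x\rangle-\tfrac12\langle Qx,x\rangle. $$
Its barycenter $a$ and its covariance matrix $A$ are smooth functions of $(\xi,Q)$.
The matrix $A$ is positive definite, and $a\in K_0$.
The first lemma provides a companion point in a dilate of the polar body.
It is related to the divergence argument in~\cite[Theorem~1.3]{Bizeul}.

\begin{lemma}\label{lem:dual-point}
If $Q$ is positive semidefinite and $z=\xi-Qa$, then $h_{K_0}(z)\ls n+\langle z,a\rangle$.
\end{lemma}

\begin{proof}
Fix $y\in K_0$.
For $0<\varepsilon<1$ we have $(1-\varepsilon)K_0+\varepsilon y\subseteq K_0$, and hence
$$ (1-\varepsilon)^n\int_{K_0}e^{g(x+\varepsilon(y-x))}\,dx\ls\int_{K_0}e^{g(x)}\,dx. $$
Differentiation at $\varepsilon=0$ gives
$$ n\gr\int\langle\xi-Qx,y-x\rangle\,d\mu_{\xi,Q}(x)=\langle z,y-a\rangle+\tr(QA)\gr\langle z,y-a\rangle. $$
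Take the supremum over $y$.
\end{proof}

We now define the localization.
Fix $0<s\ls1/50$ and put
$$ p=\frac1{1000s^2}\gr2,\qquad\delta=\E|v|^2=\E\int_0^1\|V_t\|_\HS^2\,dt. $$
Choose a smooth function $\chi:(0,\infty)\to[0,1]$ which equals $1$ on $[2/3,3/2]$ and vanishes outside $[1/2,2]$.
Set
$$ J=A^{-1}\chi(A)\quad\text{if }D=K,\qquad\qquad J=\chi(A)\big(I-QA\chi(A)\big)^{-1}\quad\text{if }D=nK^\circ. $$
If $\|Q\|\ls1/4$, then $\|QA\chi(A)\|\ls1/2$, and in both cases
\begin{equation}\label{eq:J}
 \|J\|\ls2,\qquad\|A^{1/2}J\|\ls3,\qquad\|AJ\|\ls4.
\end{equation}
Consider the system
$$ d\xi_t=\Gamma_t\,dB_t+\Gamma_t\Gamma_t^*a_t\,dt,\qquad dQ_t=\Gamma_t\Gamma_t^*\,dt,\qquad\Gamma_t=sJ_tV_t,\qquad\xi_0=0,\quad Q_0=0, $$
where $a_t$, $A_t$ and $J_t$ are evaluated at $(\xi_t,Q_t)$.
While $\|Q\|\ls1/4$, the coefficients are bounded and locally Lipschitz in $(\xi,Q)$, and $0\ls Q_t\ls4s^2tI$.
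So there is a unique adapted solution on $[0,1]$.
The measures $\mu_t=\mu_{\xi_t,Q_t}$ are log-concave.

By the usual computation~\cite{Eldan,LV}, the density $f_t$ of $\mu_t$ satisfies $df_t(x)=f_t(x)\langle x-a_t,\Gamma_t\,dB_t\rangle$, and therefore
\begin{equation}\label{eq:localization}
 da_t=A_t\Gamma_t\,dB_t,\qquad dA_t=A_t^{1/2}\left(\sum_{i=1}^nH_t(W_te_i)\,dB_{t,i}-W_tW_t^*\,dt\right)A_t^{1/2}.
\end{equation}
Here $W_t=A_t^{1/2}\Gamma_t$, and $H_t(y)$ is the matrix in \eqref{eq:kappa} for the image of $\mu_t$ under $x\mapsto A_t^{-1/2}(x-a_t)$.

The control switches off the directions in which $A_t$ has left $[2/3,3/2]$.
The next lemma bounds their number in terms of $\delta$ alone.

\begin{lemma}\label{lem:few-directions}
For $0\ls t\ls1$ we have $\E\|I-\chi(A_t)\|_\HS^2\ls Ce^{-p/5}\delta$.
\end{lemma}

\begin{proof}
We omit the index $t$.
Put $S=\sum_iH(We_i)^2$.
By \eqref{eq:kappa}, $\tr S\ls8\|W\|_\HS^2$.
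Since $H(y)\theta=H(\theta)y$, for a unit vector $\theta$ we also have
$$ \langle S\theta,\theta\rangle=\|H(\theta)W\|_\HS^2\ls8\|W\|^2. $$
Together with \eqref{eq:J}, this gives
\begin{equation}\label{eq:two-bounds}
 \|S+WW^*\|\ls81s^2,\qquad\tr(S+WW^*)\ls81s^2\|V\|_\HS^2.
\end{equation}

Let $\psi(x)=x^p+x^{-p}$ and $\phi=\psi-2$, so that $\phi\gr0$ and $\phi(1)=0$.
Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$.
By \eqref{eq:localization}, the drift of $\tr\phi(A)$ is
$$ \frac12\sum_{i,j,k}\lambda_j\lambda_k\frac{\phi'(\lambda_j)-\phi'(\lambda_k)}{\lambda_j-\lambda_k}\,H(We_i)_{jk}^2-\tr\big(A\phi'(A)WW^*\big), $$
where the quotient means $\phi''(\lambda_j)$ if $\lambda_j=\lambda_k$.
For $x>y>0$ and $r=y/x$,
$$ xy\,\frac{\phi'(x)-\phi'(y)}{x-y}=p\,x^p\,\frac{r(1-r^{p-1})}{1-r}+p\,y^{-p}\,\frac{1-r^{p+1}}{1-r}\ls2p^2\big(\psi(x)+\psi(y)\big). $$
Also $-x\phi'(x)\ls p\psi(x)$.
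Hence the drift is at most $2p^2\tr\big(\psi(A)(S+WW^*)\big)$.

Write $\psi(A)=\phi(A)+2I$.
Apply the first bound in \eqref{eq:two-bounds} to $\phi(A)$ and the second to $2I$.
The drift is then at most
$$ 162p^2s^2\big(\tr\phi(A)+2\|V\|_\HS^2\big)\ls\frac p6\big(\tr\phi(A)+2\|V\|_\HS^2\big). $$
Since $A_0=I$, \eqref{eq:gronwall} gives $\E\tr\phi(A_t)\ls\frac p3e^{p/6}\delta$.
Outside $[2/3,3/2]$ we have $\phi\gr\phi(3/2)\gr c(3/2)^p$, so $(1-\chi)^2\ls C(2/3)^p\phi$ everywhere.
The lemma follows, because $\ln(3/2)-1/6>1/5$.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop:martingale}$]
Suppose first that $D=K$.
Then $da_t=s\chi(A_t)V_t\,dB_t$.
The vector $y=a_1/s$ belongs to $s^{-1}K_0$, and by Lemma~\ref{lem:few-directions}
$$ \E|v-y|^2=\E\int_0^1\|(I-\chi(A_t))V_t\|_\HS^2\,dt\ls Ce^{-p/5}\delta. $$

Suppose now that $D=nK^\circ$, and put $z_t=\xi_t-Q_ta_t$.
Since $Q_t$ has finite variation, the drift terms cancel and
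$$ dz_t=(I-Q_tA_t)\Gamma_t\,dB_t. $$
The identity $(I-QA)\chi(A)=(I-QA\chi(A))-(I-\chi(A))$ shows that
$$ (I-QA)J=I-(I-\chi(A))\big(I-QA\chi(A)\big)^{-1}. $$
The inverse has norm at most $2$, so Lemma~\ref{lem:few-directions} gives
\begin{equation}\label{eq:z-close}
 \E|v-z_1/s|^2\ls Ce^{-p/5}\delta.
\end{equation}

It remains to control the term $\langle z,a\rangle$ in Lemma~\ref{lem:dual-point}.
Let $Y_t=(z_t,a_t)\in\R^{2n}$.
By \eqref{eq:J}, $dY_t=\Sigma_t\,dB_t$ with $\|\Sigma_t\|_\HS^2\ls25s^2\|V_t\|_\HS^2\ls25s^2n$.
Put $\lambda=p/\sqrt n$ and $\Psi_t=\cosh(\lambda|Y_t|)-1$.
The Hessian of $Y\mapsto\cosh(\lambda|Y|)$ is at most $\lambda^2\cosh(\lambda|Y|)I$.
Thus the drift of $\Psi_t$ is at most
$$ \frac{\lambda^2}2(\Psi_t+1)\|\Sigma_t\|_\HS^2\ls\frac p{80}\left(\Psi_t+\frac{\|V_t\|_\HS^2}n\right), $$
and \eqref{eq:gronwall} gives $n\E\Psi_1\ls pe^{p/80}\delta$.
Since $(\cosh(\lambda r)-1)/r^2$ increases with $r$,
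\begin{equation}\label{eq:Y-tail}
 \E|Y_1|^2\mathbf 1_{\{|Y_1|^2>n\}}\ls\frac{n\E\Psi_1}{\cosh p-1}\ls Ce^{-p/2}\delta.
\end{equation}
Define $y=s^{-1}z_1\mathbf 1_{\{|Y_1|^2\ls n\}}$.
Lemma~\ref{lem:dual-point} shows that $y\in2ns^{-1}K_0^\circ$.
By \eqref{eq:z-close}, \eqref{eq:Y-tail} and $s^{-2}=1000p$, we again have $\E|v-y|^2\ls Ce^{-p/5}\delta$.

As $L_K\simeq1$, in both cases $y\in(C_1/s)D$.
Take $s=C_1/u$.
For $u$ larger than an absolute constant, $s\ls1/50$ and $Ce^{-p/5}\ls e^{-cu^2}$.
\end{proof}

Constant integrands already give information on all sections.
If $F$ is any subspace of dimension $k$, then $V_t=P_F$ yields $\E p_K(P_FG)\ls u+C\sqrt k\,e^{-cu^2/2}$.
Hence every isotropic body satisfies $M(K\cap F)\ls C\sqrt{\ln(ek)/k}$, where the mean is taken over the unit sphere of $F$.

\section{Gaussian enlargements of symmetric convex sets}\label{section:4}

Proposition~\ref{prop:martingale} gives an approximation in $L_2$, whereas Theorem~\ref{th:enlargement} asks for membership in $T+uD$.
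To pass from one to the other we cut time into intervals, and cancel the error made in each interval by a drift in the next.

\begin{proof}[Proof of Theorem~$\ref{th:enlargement}$]
Let $\Pi$ be the nearest point map onto $T$ and put $v(x)=x-\Pi(x)$.
This map is $1$-Lipschitz because $T$ is convex, and odd because $T$ is symmetric.
In particular $\E v(G)=0$, and the Clark--Ocone formula gives
$$ v(B_1)=\int_0^1V_t\,dB_t,\qquad V_t=\E[\nabla v(B_1)\mid\mathcal F_t],\qquad\|V_t\|\ls1. $$
Since $0\in T$, \eqref{eq:talagrand} shows that
$$ \delta:=\E|v(B_1)|^2\ls\min\{n,2\ln(1/\gamma_n(T))\}. $$

For $j\gr0$ put $t_j=1-4^{-j}$ and $\Delta_j=t_{j+1}-t_j=3\cdot4^{-j-1}$.
Let $v_j=\int_{t_j}^{t_{j+1}}V_t\,dB_t$, so that $\E|v_j|^2\ls\delta$.
Fix $\rho$ larger than the constant $C$ of Proposition~\ref{prop:martingale}.
After Brownian rescaling of $[t_j,t_{j+1}]$, that proposition, with parameter $\rho+j$, gives $\mathcal F_{t_{j+1}}$-measurable vectors $y_j$ and $r_j$ such that
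$$ v_j=y_j+r_j,\qquad y_j\in2^{-j}(\rho+j)D,\qquad\E|r_j|^2\ls e^{-c(\rho+j)^2}\delta. $$

Set $\eta_t=-r_j/\Delta_{j+1}$ for $t_{j+1}<t\ls t_{j+2}$, and $\eta_t=0$ for $t\ls t_1$.
This process is progressively measurable, and
$$ \E\int_0^1|\eta_t|^2\,dt=\sum_{j\gr0}\frac{\E|r_j|^2}{\Delta_{j+1}}\ls C\delta\sum_{j\gr0}4^je^{-c(\rho+j)^2}\ls C'e^{-c\rho^2}\delta. $$
The series $\sum y_j$ and $\sum r_j$ converge absolutely almost surely, and
$$ B_1+\int_0^1\eta_t\,dt=\Pi(B_1)+\sum_jv_j-\sum_jr_j=\Pi(B_1)+\sum_jy_j\in T+(2\rho+2)D. $$
By \eqref{eq:drift}, $\ln\big(1/\gamma_n(T+(2\rho+2)D)\big)\ls C'e^{-c\rho^2}\delta$.
Take $\rho=u/2-1$.
For $u\gr C_0$ the remaining constant factor is absorbed by decreasing $c$.
\end{proof}

\section{Lower tails and negative moments}\label{section:5}

We treat the gauge and the support function together.
Let $f=p_K$ or $f=h_K/n$, and put
$$ N=\sqrt n\int_{S^{n-1}}f\,d\sigma,\qquad N_{-q}=\sqrt n\left(\int_{S^{n-1}}f^{-q}\,d\sigma\right)^{-1/q}. $$
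In this notation Theorem~\ref{th:tails} asserts that
\begin{gather}
 \sigma\{\sqrt nf\ls N-u\}\ls\exp(-e^{cu^2})\qquad(u\gr C),\label{eq:goal-tail}\\
 N\ls N_{-p}+C\sqrt{\ln(e+p)},\qquad N_{-q}\ls N_{-p}+C\sqrt{\ln(ep/q)}\qquad(0<q\ls p\ls n).\label{eq:goal-moments}
\end{gather}

\begin{proof}[Proof of Theorem~$\ref{th:tails}$]
Since $K$ is symmetric, $f$ is a norm whose unit ball is $D=K$ or $D=nK^\circ$.
Put $\varphi(t)=-\ln\gamma_n(tD)$, with $\varphi(0)=\infty$, and $\ell=\E f(G)$.
Theorem~\ref{th:enlargement} with $T=tD$ gives
\begin{equation}\label{eq:profile}
 \varphi(t+u)\ls e^{-cu^2}\min\{n,\varphi(t)\}\qquad(t\gr0,\ u\gr C_0).
\end{equation}
If $\varphi(t)\ls1$, then $\Pp\{f(G)>t+u\}\ls\varphi(t+u)\ls e^{-cu^2}$ for $u\gr C_0$.
Integrating in $u$, we see that
\begin{equation}\label{eq:mean}
 \varphi(t)\ls1\quad\Longrightarrow\quad\ell\ls t+C_1.
\end{equation}
In particular, \eqref{eq:profile} with $t=0$ gives $\ell\ls C\sqrt{\ln(en)}$.
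Since $\E|G|\gr n/\sqrt{n+1}$, it follows that
\begin{equation}\label{eq:N-ell}
 N=\frac{\sqrt n}{\E|G|}\,\ell\ls\ell+C.
\end{equation}

We first prove \eqref{eq:goal-tail}.
Let $C_0+C_1+1\ls u\ls\ell$.
By \eqref{eq:mean}, $\varphi(\ell-C_1-1)>1$, and so \eqref{eq:profile} gives
$$ \varphi(\ell-u)\gr e^{c(u-C_1-1)^2}. $$
For $u>\ell$ the event $\{f(G)\ls\ell-u\}$ is empty.
The direction of $G$ is independent of its length and $\Pp\{|G|\ls\sqrt n\}\gr1/2$.
Therefore $\sigma\{\sqrt nf\ls t\}\ls2e^{-\varphi(t)}$ for $t\gr0$.
Together with \eqref{eq:N-ell}, this proves \eqref{eq:goal-tail} after adjusting the constants.

We turn to \eqref{eq:goal-moments}.
For $0<q\ls n/2$ put $m_q=(\E f(G)^{-q})^{-1/q}$.
Then $m_q\ls\ell$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
 m_q\ls t\,e^{\varphi(t)/q}\qquad(t>0).
\end{equation}
By \eqref{eq:profile}, $\varphi(t)\ls q$ for $t=C\sqrt{\ln(en/q)}$.
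Hence $m_q\ls C\sqrt{\ln(en/\max\{1,q\})}$.
We have $N_{-q}/m_q=\sqrt n\,(\E|G|^{-q})^{1/q}$, and by the formula for the moments of $|G|$ this ratio lies between $1$ and $1+C(1+q)/n$.
Consequently,
\begin{equation}\label{eq:N-m}
 m_q\ls N_{-q}\ls m_q+C\qquad(0<q\ls n/2).
\end{equation}
By monotonicity in $q$, it follows that $N_{-q}\ls C\sqrt{\ln(en/q)}$ for all $0<q\ls n$.
Also $N\ls C\sqrt{\ln(en)}$.
This proves \eqref{eq:goal-moments} when $p\gr n/2$.

Assume that $p<n/2$.
Choose $C_2\gr\max\{C_0,1\}$ with $e^{-cC_2^2}\ls1/2$, and put $t=m_p+4C_2$.
We claim that
\begin{equation}\label{eq:alternative}
 \varphi(t)\ls1\qquad\text{or}\qquad\varphi(t)\ls4C_2p/t.
\end{equation}
The function $\tau\mapsto\varphi(e^\tau)$ is convex.
So, for $0<r<t$, \eqref{eq:profile} gives
$$ \frac{\varphi(r)-\varphi(t)}{\ln(t/r)}\gr\frac{\varphi(t)-\varphi(t+C_2)}{\ln(1+C_2/t)}\gr\frac{t\varphi(t)}{2C_2}=:k. $$
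Thus $\Pp\{f(G)\ls r\}\ls(r/t)^k$ for $r\ls t$.
If \eqref{eq:alternative} fails, then $k>2p$, and integration gives $\E f(G)^{-p}\ls t^{-p}k/(k-p)$.
Therefore
$$ m_p\gr t\left(1-\frac pk\right)^{1/p}\gr t\left(1-\frac2k\right)=t-\frac{4C_2}{\varphi(t)}>t-4C_2=m_p, $$
a contradiction.

In the first case of \eqref{eq:alternative}, $m_q\ls\ell\ls t+C_1$ by \eqref{eq:mean}.
In the second case $\varphi(t)\ls p$.
Hence $\varphi(t+u)\ls1$ for $u=C\sqrt{\ln(e+p)}$, and $\ell\ls t+u+C_1$.
Moreover, $\varphi(t+u')\ls q/t$ for $u'=C\sqrt{\ln(ep/q)}$.
Since $t\gr1$, \eqref{eq:markov} gives
$$ m_q\ls(t+u')e^{1/t}\ls t+2+3u'. $$
In both cases \eqref{eq:goal-moments} follows from \eqref{eq:N-ell} and \eqref{eq:N-m}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~$\ref{th:dstar}$]
Let $K$ be isotropic and put $d=\min\{n,-\ln\sigma\{\sqrt nf\ls\vartheta N\}\}$.
This is $d_\ast(K,\vartheta)$ or $d_\ast(K^\circ,\vartheta)$, according to the choice of $f$.
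Polar integration gives $N_{-n}\gr c$; for $f=h_K/n$ one also uses the Blaschke--Santal\'o inequality, as in~\cite{HL}.
By Markov's inequality, $d=n$ if $\vartheta N\ls c_1$.
This value satisfies both lower bounds in their stated ranges.

Suppose that $N>c_1/\vartheta$.
Since $f$ is $C$-Lipschitz and $\vartheta\ls1/2$, concentration on the sphere gives
\begin{equation}\label{eq:concentration}
 d\gr\min\{n,cN^2\}.
\end{equation}
This is the lower bound in \eqref{eq:dstar-all}.
If $K$ is symmetric and $N$ exceeds an absolute constant, then \eqref{eq:goal-tail} with $u=N/2$ gives
$$ d\gr\min\{n,e^{cN^2/4}\}\gr\min\{n,e^{c'/\vartheta^2}\}. $$
For smaller $N$, the inequality $N>c_1/\vartheta$ forces $\vartheta\gr c$, and \eqref{eq:concentration} suffices.
\end{proof}

\section{Volumes of intersections of rotations}\label{section:6}

\begin{proof}[Proof of Theorem~$\ref{th:volume}$]
Put $E=\bigcap_iU_iK_i$ and $u=C\sqrt{\ln(e+m)}$.
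Royen's inequality and Theorem~\ref{th:enlargement} with $T=\{0\}$ give
$$ (2\pi)^{-n/2}u^n|E|\gr\gamma_n(uE)\gr\prod_{i=1}^m\gamma_n(uK_i)\gr\exp(-mne^{-cu^2})\gr e^{-n}. $$
Also $E\supseteq cB_2^n$, so $|E|^{1/n}\gr c/\sqrt n$.
These two bounds prove \eqref{eq:volume-lower}.

For random rotations we use radial integration, as in~\cite[Section~7]{HL}.
Let
$$ \alpha(x)=\Pp\{x\in U_1K\}=\sigma\{p_K\ls1/|x|\}. $$
Then $\int\alpha=1$ and $\E|\bigcap_iU_iK|=\int\alpha^m$.
The ball of radius $2/M(K)$ has volume at most $(C/b)^n$.
Outside it, \eqref{eq:tails} with $u=b/2$ gives $\alpha\ls\exp(-e^{cb^2/4})$.
This proves \eqref{eq:volume-upper}.

Finally, the body $K_s$ of Lemma~\ref{lem:cylinders} has $b^2\simeq\ln(es)$ and lies in a centered ball of volume at most $e^{Cs}$.
The function $\alpha$ is supported in that ball, so H\"older's inequality gives $\int\alpha^m\gr e^{-C(m-1)s}$.
\end{proof}

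\appendix
\section{Calculations for cylinders and for a body without symmetry}\label{appendix}

Let $1\ls s\ls n/2$ be an integer, write points of $\R^n$ as $(x,y)\in\R^s\times\R^{n-s}$, and put $\rho=\sqrt{(n+1)(n+2)}$.
Define
$$ Z_s=[-\sqrt3,\sqrt3]^s\times\sqrt{n-s+2}\,B_2^{n-s},\qquad Z_s'=\{\sqrt2\|x\|_1+\sqrt{n-s+1}\,|y|\ls\rho\}. $$
The uniform measures on both bodies have covariance $I$.
For $Z_s$ this is immediate.
For $Z_s'$, let $\|\cdot\|$ be the norm in its definition.
The probability density proportional to $e^{-\|\cdot\|}$ is a product with covariance $I$, and its covariance is $\rho^2$ times that of the unit ball of $\|\cdot\|$.

Let $K_s$ and $K_s'$ be the dilates of $Z_s$ and $Z_s'$ of volume one.
They are isotropic, and the dilation factors are their isotropic constants.

\begin{lemma}\label{lem:cylinders}
For $f=p_{K_s}$ and for $f=h_{K_s'}/n$, in the notation of Section~$\ref{section:5}$,
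$$ N\simeq\sqrt{\ln(es)},\qquad\sigma\{\sqrt nf\ls C\}\gr e^{-Cs},\qquad N_{-q}\gr c\sqrt{\ln(es/q)}\quad(1\ls q\ls s/2). $$
Moreover, $K_s$ is contained in a centered Euclidean ball of volume at most $e^{Cs}$.
\end{lemma}

\begin{proof}
In both cases $f(x,y)\simeq\max\{\|x\|_\infty,|y|/\sqrt n\}$, which gives the first estimate.
Write $G=(G',G'')$.
The event
$$ \|G'\|_\infty\ls1,\qquad\tfrac12\sqrt{n-s}\ls|G''|\ls2\sqrt{n-s} $$
has probability at least $e^{-Cs}$, and on it $\sqrt nf(G/|G|)\ls C$.
This gives the second estimate.
For the third, $N_{-q}\gr m_q\gr c(\E\|G'\|_\infty^{-q})^{-1/q}$.
The last quantity is of order $\sqrt{\ln(es/q)}$ by the computation for the cube in~\cite[Proposition~5.7 and Appendix~A]{HL}.

The final claim follows from $Z_s\subseteq\sqrt{n+2s+2}\,B_2^n$ and from $|\sqrt{k+2}\,B_2^k|\simeq k^{-1/2}(2\pi e)^{k/2}$, used for $k=n$ and $k=n-s$.
\end{proof}

The lemma proves the sharpness claims made after Theorem~\ref{th:tails}.
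For $C\ls u\ls c\sqrt{\ln n}$, take $s=\lceil e^{C_1u^2}\rceil$ with $C_1$ large.
Then $N-u\gr C$, so $\sigma\{\sqrt nf\ls N-u\}\gr\exp(-e^{C_2u^2})$.
For the moments, take $s=\lfloor p/2\rfloor$.
The second estimate of the lemma gives $N_{-p}\ls C$.
Thus $N-N_{-p}\gr c\sqrt{\ln p}$ when $p\gr C$, and $N_{-q}-N_{-p}\gr c\sqrt{\ln(p/q)}$ when $q\gr1$ and $p\gr Cq$.

\begin{proof}[Proof of the upper bounds in Theorem~$\ref{th:dstar}$]
For \eqref{eq:dstar-sym}, take $s=\lceil e^{C_1/\vartheta^2}\rceil$ with $C_1$ large.
If $s>n/2$, the trivial bound $d_\ast\ls n$ suffices.
Otherwise Lemma~\ref{lem:cylinders} gives $\vartheta N\gr C$, so both $d_\ast(K_s',\vartheta)$ and $d_\ast(K_s^\circ,\vartheta)$ are at most $Cs$.

For \eqref{eq:dstar-all} we cut off the long vertices of $Z_s'$ and replace them by vertices which all lean in one direction.
Let $2\ls k\ls\sqrt n$ and $s=k+1\ls n/2$, and index the coordinates of $\R^s$ by $0,1,\ldots,k$.
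Put
$$ Z=Z_s'\cap\{\|x\|_1\ls4s\},\qquad P=\operatorname{conv}\left(Z\cup\left\{\frac\rho{2\sqrt2}(e_0\pm e_i):1\ls i\ls k\right\}\right). $$
Then $Z\subseteq P\subseteq Z_s'$.
The mean of $\|x\|_1$ over $Z_s'$ is at most $s$, so $|P|\gr|Z|\gr\frac34|Z_s'|$.

The one-dimensional marginals of the uniform measure on $Z_s'$ are log-concave with variance $1$, and hence have bounded densities.
Those of $P$ therefore have bounded densities and second moments at most $4/3$.
The body $P$ is invariant under signed permutations of $x_1,\ldots,x_k$ and under orthogonal maps of $y$.
So its barycenter is $\beta e_0$ with $|\beta|\ls2$, and its covariance is $\Lambda^2$, where
$$ \Lambda=\operatorname{diag}(\lambda_0,\lambda_1I_k,\lambda_2I_{n-s}),\qquad\lambda_0,\lambda_1,\lambda_2\simeq1. $$
The body $P'=\Lambda^{-1}(P-\beta e_0)$ is a dilate of an isotropic body, and $d_\ast$ is invariant under dilations.
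Its support function is
\begin{equation}\label{eq:leaning}
 h_{P'}(x,y)=\max\left\{h_Z(\Lambda^{-1}(x,y)),\ \frac\rho{2\sqrt2}\left(\frac{x_0}{\lambda_0}+\max_{1\ls i\ls k}\frac{|x_i|}{\lambda_1}\right)\right\}-\frac{\beta x_0}{\lambda_0},
\end{equation}
and $h_Z(x,y)\ls4s\|x\|_\infty+C\sqrt n\,|y|$.
The Gaussian mean of the second term in the maximum gives $w(P')\gr c\sqrt{n\ln k}$.

Write $G=(g_0,\ldots,g_k,G'')$, put $R=2(\lambda_0/\lambda_1)\sqrt{\ln k}$, and consider the event
$$ -R-1\ls g_0\ls-R,\qquad\max_{1\ls i\ls k}|g_i|\ls2\sqrt{\ln k},\qquad\tfrac12\sqrt{n-s}\ls|G''|\ls2\sqrt{n-s}. $$
Its probability is at least $k^{-C}$.
On this event the second term in the maximum in \eqref{eq:leaning} is nonpositive.
Hence $h_{P'}(G)\ls Cs\sqrt{\ln k}+Cn\ls C'n$, while $|G|\gr c\sqrt n$.
We conclude that
$$ \sigma\{h_{P'}\ls C\sqrt n\}\gr k^{-C}. $$
Consequently $d_\ast(P',\vartheta)\ls C\ln k$ whenever $\vartheta^2\ln k\gr C_1$.
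Choose $k=\lceil e^{C_1/\vartheta^2}\rceil$.
If the constant in \eqref{eq:dstar-all} is large enough, then $k\ls\sqrt n$ and $k+1\ls n/2$ throughout the stated range.
This gives $\mathfrak d_n(\vartheta)\ls C\vartheta^{-2}$.
\end{proof}

\bigskip

\noindent {\bf Keywords:} isotropic convex bodies, small ball probabilities, negative moments, Gaussian isoperimetry, stochastic localization.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:} Primary 52A23; Secondary 46B06, 52A40, 60E15.

\end{document}
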